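# STRONGER PRIVACY CAN GIVE FASTER RATES: MEDIAN ESTIMATION FROM A LAZY-GOSSIP TRANSCRIPT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately a mixture median can be recovered from the bits released by the decentralized locally private recursion of Anonymous (2026). We consider $T$ rounds with one record per node per round, step sizes of order $m^{-\alpha}$ with $1/2<\alpha<1$, and $K\asymp T^\kappa$ equally weighted nodes with $0<\kappa\le4\alpha$. The densities are Lipschitz, and the network has high degree, mixes rapidly, and uses self-weight $1/2$. The original analysis gives the rate $(KT)^{-1/2}$ for $\kappa<2\alpha-1$. For a fixed privacy budget $\varepsilon$ below a network-dependent threshold, we prove that post-processing attains this rate if and only if $\kappa\le4\alpha-1$. Beyond that point the minimax rate is

$$T^{-2\alpha}\big(KT^{1-4\alpha}\big)^{-2/\{4+\log_2(1+e^\varepsilon)\}}.$$

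On the complete graph, every finite $\varepsilon$ is covered. In this regime, lowering the privacy budget improves the rate by a power of $T$, and a private run is polynomially more informative than a non-private one. The lower bounds concern this recursion, not all private protocols.

## 1 INTRODUCTION

A quantile can be learned from threshold comparisons, each protected by randomized response. Liu et al. (2023) developed inference of this kind for one stream, and Cai et al. (2026) for clients coordinated by a server. Anonymous (2026) replaced the server by gossip. When nodes communicate after every record, that paper proves a central limit theorem for the averaged iterates under $K=o(T^{2\alpha-1})$. We ask how much further the same run can be taken by a better estimator.

Restrictions on network size are familiar in decentralized inference for smooth losses (Gu & Chen, 2024; Bonnerjee et al., 2025). Gu & Chen relax theirs with a one-step estimator. Another remedy is Richardson–Romberg extrapolation, developed for stochastic gradients by Dieuleveut et al. (2020), for federated averaging by Mangold et al. (2024), and for gossip by Versini et al. (2026). It cancels the heterogeneity bias that is linear in the step size and leaves a quadratic term. These results analyze particular estimators, and they do not say whether the quadratic term is a real obstacle.

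Privacy is usually a statistical cost (Duchi et al., 2018; see Aamand et al., 2025, for quantiles). In a recursion, however, a randomized answer also changes the next question. Noise can serve both privacy and exploration, as is known for bandits (Ou et al., 2024). We show that this effect determines the minimax exponent here.

Our analysis starts from an observation related to that of Li et al. (2026), who show for homogeneous objectives that a few recent noise terms can dominate a node's fluctuation in a large network. With one-bit scores and self-weight $1/2$, a node's latest responses are the *binary digits* of its next threshold, up to a small error. Randomized response gives either digit probability at least $(1+e^\varepsilon)^{-1}$. Every reachable window of relative width $\delta$ is therefore visited with frequency at least of order $\delta^{s}$, where $s=\log_2(1+e^\varepsilon)$. We construct distributions that put the median in a window visited this rarely.

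The resulting exponent $2/(4+s)$ has the form known from regression with a degenerate design (Gaïffas, 2005). Here the design is generated by the responses, and each node has its own regression function. We handle this with predictable weights, an idea taken from Deshpande et al. (2018).

For the median, in the setting of the abstract, we prove three things.

- A lower bound holds for every function of the transcript, on every network in our class and at every privacy level.
- An estimator matches this bound without logarithmic loss when privacy is strong enough for the network. It needs no additional records or privacy budget.
- For $4\alpha-1<\kappa\le4\alpha$, that estimator has error polynomially below the squared step size. No estimator based on the non-private run does so.

Section 2 describes the recursion and the estimator, and Section 3 states the main results. Section 4 treats specific networks, and Section 5 lists open questions. All proofs are in Appendix A.

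## 2 METHODOLOGY

**Notation.** For $v,v'\in\mathbb R^K$, let $\langle v,v'\rangle=K^{-1}\sum_kv_kv_k'$ and $\operatorname{osc}(v)=\max_kv_k-\min_kv_k$. The Dobrushin coefficient of a stochastic matrix $A$ is $\vartheta(A)=\frac12\max_{i,j}\sum_l|A_{il}-A_{jl}|$. It is convex and submultiplicative, and $\operatorname{osc}(Av)\le\vartheta(A)\operatorname{osc}(v)$.

**Problem formulation.** Node $k$ receives records $X_{k,1},\dots,X_{k,T}$ with distribution function $F_k$ and density $f_k$. All records are independent. The target $Q^\star$ is the median of $F=K^{-1}\sum_kF_k$, whose density is $f$.

**One-bit LDP score.** In round $m$, node $k$ queries its record at the threshold $q_{k,m-1}$. Its response $S_{k,m}$ equals $\mathbf 1\{X_{k,m}<q_{k,m-1}\}$ with probability $r\in(0,1]$, and is a fair coin otherwise. For $r<1$ this is $\varepsilon$-locally differentially private with $e^\varepsilon=(1+r)/(1-r)$. The case $r=1$ is non-private. Define

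$$g_{k,m}=\frac{1-2S_{k,m}}{2r},\qquad s_\varepsilon=\log_2(1+e^\varepsilon)=\log_2\frac2{1-r}.$$

Given the past, $g_{k,m}$ has mean $\frac12-F_k(q_{k,m-1})$.

**Decentralized implementation.** Let $M$ be a symmetric stochastic matrix of neighbor weights. We study

$$\boldsymbol q_m=W(\boldsymbol q_{m-1}+\gamma_m\boldsymbol g_m),\qquad W=\tfrac12(I+M),\qquad \boldsymbol q_0=0. \tag{1}$$

This is Algorithm 1 of Anonymous (2026) for the median, with equal weights, blocks of length one, and the self-weight used in that paper's main experiments. Write $\bar q_m=\langle\mathbf 1,\boldsymbol q_m\rangle$.

The *transcript* is the array of all responses, and it determines all iterates. An *estimator* is any, possibly randomized, function of the transcript and the design parameters.

**Estimation from selected queries.** Let $D$ be a known bound on $\sum_{\ell\ge1}\vartheta(M^\ell)$, and suppose $r<1$ and $r(1+4D)<1$. With $s=s_\varepsilon$, set

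$$\delta_T=(1\vee KT\gamma_T^4)^{-1/(4+s)},\qquad c_0=1\wedge\frac{1-r(1+4D)}{10r},\qquad w=c_0\gamma_T\delta_T,$$

$$L=\Big\lceil\log_2\frac{16}{rc_0\delta_T}\Big\rceil,\qquad J=\Big\lceil\log_4\frac1w\Big\rceil .$$

Starting at round $\lceil T/2\rceil+1$, mark consecutive epochs $j=0,\dots,J$ of lengths $T_j=\lfloor T/\{5(j+1)^2\}\rfloor$. Put $n_j=\lfloor2^{-sL}T_j/4\rfloor$.

**Algorithm 1** (Post-processing the transcript).

1. For each $x\in w\mathbb Z\cap[-2,2]$, node $k$, epoch $j$ and sign $\pm$, select the first $n_j$ rounds of the epoch in which the node's query is within $w/4$ of $x\pm w$. Call $x$ *complete* if all these selections exist.
2. Let $Z_j^\pm$ and $y_j^\pm$ be the averages of $\frac12-g_{k,m}$ and of $(q_{k,m-1}-x)/w$ over the selected rounds. Set
$$R_0=\tfrac12(y_0^++y_0^-),\qquad R_j=R_{j-1}\{1-\tfrac12(y_j^+-y_j^-)\}.$$
3. For complete $x$, compute $\widehat F(x)=K^{-1}\sum_k\widehat F_k(x)$, where
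$$\widehat F_k(x)=\tfrac12(Z_0^++Z_0^-)-\tfrac12\sum_{j=1}^JR_{j-1}(Z_j^+-Z_j^-).$$
4. Find the leftmost adjacent complete points with $\widehat F(x)\le\frac12<\widehat F(x+w)$. Return the point where their linear interpolant equals $\frac12$. If there is no such pair, return $0$.

Each epoch corrects the imbalance in query locations left by the earlier ones. The weight of a response is thus fixed before that response is seen.

## 3 THEORETICAL RESULTS

**Assumption 1** (Density regularity). The distributions belong to the class $\mathcal P$ in which every $f_k$ is $1$-Lipschitz on $\mathbb R$ and bounded by $1$, $|Q^\star|\le1$, and $f(Q^\star)\ge1/20$.

**Assumption 2** (High degree and rapid mixing). We have $\max_{k,l}M_{kl}\le K^{-2/5}$ and $\sum_{\ell\ge1}\vartheta(M^\ell)\le D$ for a constant $D$.

**Assumption 3** (Schedule and growth). We have $\gamma_m=c_\gamma m^{-\alpha}$ and $K\asymp T^\kappa$, where $c_\gamma>0$, $\alpha\in(1/2,1)$, $\kappa>0$ and $r$ are fixed.

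Assumption 1 allows arbitrary heterogeneity, including nodes with no mass near the median. Section 4 gives networks satisfying Assumption 2. For $s\ge1$, define

$$\Delta_T(s)=(KT)^{-1/2}(1\vee KT\gamma_T^4)^{s/(8+2s)},\qquad \bar\kappa(s)=4\alpha+\frac{4\alpha-1}{1+\alpha s}.$$

**Theorem 1** (Lower bound). *Let Assumptions 1–3 hold. If $r<1$, take $s=s_\varepsilon$. If $r=1$, take any fixed $s\ge1$. If $\kappa<\bar\kappa(s)$, there is $c>0$ such that, for all large $T$,*

$$\inf_{\widehat Q}\sup_{\mathcal P}\mathbb P\{|\widehat Q-Q^\star|\ge c\Delta_T(s)\}\ge\tfrac13 .$$

**Theorem 2** (Matching upper bound). *Let Assumptions 1–3 hold, with $r(1+4D)<1$ and $\kappa<\bar\kappa(s_\varepsilon)$. There is an estimator $\widehat Q$ such that, for every $\varphi>0$ and some $C_\varphi<\infty$,*

$$\limsup_{T\to\infty}\sup_{\mathcal P}\mathbb P\{|\widehat Q-Q^\star|>C_\varphi\Delta_T(s_\varepsilon)\}\le\varphi .$$

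*For $\kappa>\alpha$, Algorithm 1 is such an estimator.*

In this sense $\Delta_T(s_\varepsilon)$ is the minimax rate. Since $\bar\kappa(s)>4\alpha$ for every $s$, the two theorems compare all privacy levels on a common range of network sizes.

**Corollary 1** (Network size and privacy). *Let Assumptions 1–3 hold, with $r(1+4D)<1$ and $\kappa\le4\alpha$.*

*(i) The rate $(KT)^{-1/2}$ is attainable uniformly over $\mathcal P$ if and only if $\kappa\le4\alpha-1$.*

*(ii) If $\kappa>4\alpha-1$, the minimax rate is $T^{-2\alpha-2(\kappa+1-4\alpha)/(4+s_\varepsilon)}$. Running (1) with any larger budget, including $r=1$, makes the minimax error larger by a power of $T$.*

Part (ii) is consistent with the data-processing inequality. The private run asks different questions, so its transcript is not a randomization of the non-private transcript.

A different estimator is needed for these gains, because the exponent $2\alpha-1$ is sharp for the spatial–temporal average $\widehat Q^{\rm st}_T=T^{-1}\sum_m\bar q_m$.

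**Proposition 1** (Plain averaging). *Let Assumptions 1–3 hold with $\kappa>2\alpha-1$. Then $\widehat Q_T^{\rm st}-Q^\star=O_p(\gamma_T)$ uniformly over $\mathcal P$. Along some sequence in $\mathcal P$, $(\widehat Q_T^{\rm st}-Q^\star)/\gamma_T\to-1/\{8(1-\alpha)\}$ in probability.*

**Remark** (Comparison). For $4\alpha-1<\kappa\le4\alpha$, the worst-case errors are as follows.

| Run of (1) | Estimator | Error |
|---|---|---|
| Any $r$ | $\widehat Q_T^{\rm st}$ | order $T^{-\alpha}$ |
| Non-private | Best possible | at least $T^{-2\alpha-o(1)}$ |
| $r(1+4D)<1$ | Best possible | order $T^{-2\alpha-2(\kappa+1-4\alpha)/(4+s_\varepsilon)}$ |

## 4 EXAMPLES

**Complete graph.** Here $\vartheta(M)=1/(K-1)$, so $D$ can be taken arbitrarily small and every $r<1$ is covered. For $\alpha=0.65$, the range of the parametric rate grows from $\kappa<0.3$ to $\kappa\le1.6$. At $\kappa=2.6$, the minimax error is about $T^{-1.67}$ for $r=0.25$ and $T^{-1.54}$ for $r=0.9$. Without privacy it is at least $T^{-1.3-o(1)}$.

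**High-degree expanders.** Let $M$ be the simple random walk on a regular graph of degree $d\ge K^{2/5}$, with nontrivial eigenvalues $O(d^{-1/2})$. Then $\vartheta(M^\ell)\le\sqrt K(CK^{-1/5})^\ell$. Any $D>2$ is eventually valid, so Theorem 2 applies for $r<1/9$.

**Ring network.** In the simulations of Anonymous (2026), each node weights its $3K/5$ nearest ring neighbors equally. Any two neighborhoods share at least $K/5$ nodes, so $\vartheta(M)\le2/3$ and we may take $D=2$. Theorem 2 again applies for $r<1/9$. On this network some restriction on $r$ is necessary.

**Proposition 2** (Weak privacy on the ring). *On this ring network, let Assumptions 1 and 3 hold with $r\ge0.9$ and $4\alpha-1<\kappa\le4\alpha$. Then the conclusion of Theorem 1 holds with $\gamma_T^2$ in place of $\Delta_T(s)$.*

## 5 CONCLUDING REMARKS

For the networks and privacy levels of Corollary 1, the transcript supports the parametric rate for $T^{2\alpha}$ times as many nodes as plain averaging does. Past that size, accuracy is governed by how often nodes query near the median, and randomized response makes those queries more frequent.

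Our results concern rates for fixed $\varepsilon$, and the constants deteriorate as $\varepsilon\to0$. Algorithm 1 also needs a network-wide aggregation after the run. We leave open the rates for $\kappa\ge\bar\kappa(s_\varepsilon)$, other quantile levels, other self-weights, longer blocks, and bounded-degree graphs.

## A TECHNICAL PROOFS

Throughout, $T$ is large, all bounds are uniform over $\mathcal P$, and vector remainders are in the supremum norm. Constants may depend on $s$ and on the fixed quantities in the assumptions. Let $\mathcal F_m$ be generated by the responses up to round $m$. Define

$$e_m=\bar q_m-Q^\star,\qquad \boldsymbol d_m=\boldsymbol q_m-\bar q_m\mathbf 1,\qquad \zeta_{k,m}=g_{k,m}-\tfrac12+F_k(q_{k,m-1}),\qquad \xi_m=\langle\mathbf 1,\boldsymbol\zeta_m\rangle .$$

Given $\mathcal F_{m-1}$, the $\zeta_{k,m}$ are independent, centered and bounded by $1/r$. Put

$$\mu_k=\tfrac12-F_k(Q^\star),\quad H_k=f_k(Q^\star),\quad f_\star=f(Q^\star),\quad z=2\sum_{\ell\ge1}M^\ell\mu,\quad b=\frac{\langle H,\mu+z\rangle}{f_\star}.$$

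Both $\mu$ and $z$ have mean zero, and $\operatorname{osc}(z)\le2D$. Since $b$ is a convex combination of the numbers $\mu_j+z_j$,

$$|b-z_k|\le\tfrac12+2D\quad\text{for all }k. \tag{2}$$

The two noise levels are $\nu=K^{-1/2}\log T$ and $\nu_M=K^{-1/5}\log T$.

### A.1 Technical lemmas

We use three elementary facts.

(F1) Let $\Pi=K^{-1}\mathbf 1\mathbf 1^\top$. There is a constant $\theta<1$ with $\|(W^\ell-\Pi)v\|_\infty\le C\theta^\ell\|v\|_\infty$. Indeed, $\vartheta(M^\ell)\le D/\ell$, so submultiplicativity gives geometric decay. The binomial expansion of $W^\ell$ transfers this decay to $W$.

(F2) For $0\le\ell<m$, we have $\gamma_{m-\ell}\le(\ell+1)\gamma_m$ and $\gamma_{m-\ell}-\gamma_m\le\ell\gamma_{m-\ell}/m$. In a sum with geometrically decaying coefficients, replacing $\gamma_{m-\ell}$ by $\gamma_m$ therefore costs $O(\gamma_m/m)=O(\gamma_m^2)$.

(F3) Suppose a bounded sequence satisfies $0\le v_m\le(1-c\gamma_m)v_{m-1}+\gamma_m\beta_m$ beyond a fixed index, where $\beta_m$ is a nonnegative combination of powers $m^{-a}$ with $0\le a\le2$. Then $v_m=O(\beta_m+m^{-2})$. This follows by iterating from $\lceil m/2\rceil$, which multiplies the initial value by at most $\exp(-c'm^{1-\alpha})$.

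**Lemma 1** (Binary expansion of the queries). *There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le e^{-c\log^2T}$ on which, for all $k$ and $1\le m\le T$,*

$$e_m-e_{m-1}=\gamma_m\{\xi_m-f_\star(e_{m-1}+b\gamma_m)+O(\gamma_m^2+\gamma_m\nu)\}=O(\gamma_m^2+\gamma_m\nu), \tag{3}$$

$$e_m=-b\gamma_m+O\big(|b|/m+\gamma_m^2+\nu\sqrt{\gamma_m}\big), \tag{4}$$

$$q_{k,m}-Q^\star=e_m+\gamma_m\Big\{z_k+\sum_{\ell=1}^m2^{-\ell}g_{k,m-\ell+1}+O(\gamma_m+\nu_M)\Big\}. \tag{5}$$

*Proof.* Let $\bar\xi_0=0$ and $\bar\xi_m=(1-f_\star\gamma_m)\bar\xi_{m-1}+\gamma_m\xi_m$. By (F3), the squared coefficients of $\xi_1,\dots,\xi_m$ in $\bar\xi_m$ sum to $O(\gamma_m)$. Let $\mathcal E$ be the event that, for all $m,\ell\le T$,

$$|\xi_m|\le\nu,\quad|\bar\xi_m|\le\nu\sqrt{\gamma_m},\quad|\langle H,(W^\ell-\Pi)\boldsymbol\zeta_m\rangle|\le\theta^\ell\nu,\quad\|M\boldsymbol\zeta_m\|_\infty\le\nu_M .$$

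The Azuma–Hoeffding inequality and a union bound give the stated probability. For the last two conditions we use symmetry of $W$, (F1), and $\sum_lM_{kl}^2\le K^{-2/5}$. We now work on $\mathcal E$. For bounded $m$, the claims hold after enlarging constants.

*Step 1: a crude bound.* Unrolling (1) gives

$$\boldsymbol d_{m-1}=\sum_{\ell=1}^{m-1}\gamma_{m-\ell}(W^\ell-\Pi)\boldsymbol g_{m-\ell}=O(\gamma_m). \tag{6}$$

By Assumption 1, $F(Q^\star+x)-\frac12$ has the sign of $x$, and its modulus lies between $c(|x|\wedge1)$ and $|x|$. Once $\gamma_m\le1$, averaging (1) thus yields

$$|e_m|\le|e_{m-1}|-c\gamma_m(|e_{m-1}|\wedge1)+C\gamma_m(\gamma_m+\nu).$$

Beyond a fixed index, $|e_m|$ cannot increase from a value above $1$, so it is bounded. Hence $|e_m|\wedge1\ge c|e_m|$, and (F3) gives $e_m=O(\gamma_m+\nu)$. Consequently

$$\boldsymbol g_m=\mu+\boldsymbol\zeta_m+O(\gamma_m+\nu),\qquad e_m-e_{m-1}=O(\gamma_m^2+\gamma_m\nu). \tag{7}$$

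*Step 2: the individual queries.* Since $I-W=(I-M)/2$, we have $\sum_{\ell\ge1}W^\ell\mu=\mu+z$. Also $M(2\mu+z)=z$. Insert (7) in (6), and use (F1), (F2) and the fact that $M$ commutes with $W^\ell-\Pi$. This gives

$$\langle H,\boldsymbol d_{m-1}\rangle=f_\star b\gamma_m+O(\gamma_m^2+\gamma_m\nu), \tag{8}$$

$$\boldsymbol Y_m:=M(\boldsymbol q_{m-1}+\gamma_m\boldsymbol g_m)=\bar q_{m-1}\mathbf 1+\gamma_mz+O(\gamma_m^2+\gamma_m\nu_M).$$

Recursion (1) reads $q_{k,m}=\frac12(q_{k,m-1}+\gamma_mg_{k,m}+Y_{k,m})$. Therefore

$$q_{k,m}=\sum_{\ell=1}^m2^{-\ell}\big(\gamma_{m-\ell+1}g_{k,m-\ell+1}+Y_{k,m-\ell+1}\big).$$

Substituting the expansion of $\boldsymbol Y$, and applying (F2) and the increment bound in (7), proves (5).

*Step 3: the network mean.* Taylor's formula and (8) give the first equality in (3), with an additional $O(e_{m-1}^2)$ inside the braces. For $v_m=e_m+b\gamma_m-\bar\xi_m$, this implies

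$$|v_m|\le(1-f_\star\gamma_m)|v_{m-1}|+C\gamma_m\big(|b|/m+\gamma_m^2+\gamma_m\nu+v_{m-1}^2\big).$$

By Step 1, $v_{m-1}=O(\gamma_m+\nu)$. Beyond a fixed index, the quadratic term is therefore absorbed by replacing $f_\star$ with $f_\star/2$. Now (F3) proves (4). It follows that $e_{m-1}^2=O(\gamma_m^2+\gamma_m\nu^2)$, which completes (3). □

**Lemma 2** (Separation of scales). *Let $s\ge1$, $\alpha<\kappa<\bar\kappa(s)$ and $\delta_T=(1\vee KT\gamma_T^4)^{-1/(4+s)}$. For some $c>0$,*

$$T\delta_T^s\ge T^c,\qquad \gamma_T+(T\delta_T^s)^{-\alpha}+\nu_M+\nu/\sqrt{\gamma_T}\le T^{-c}\delta_T .$$

*Moreover, $\gamma_T^2\delta_T^2\le(KT\delta_T^s)^{-1/2}=\Delta_T(s)$, with equality when $KT\gamma_T^4\ge1$.*

*Proof.* We have $\delta_T\asymp T^{-y}$ with $y=(\kappa+1-4\alpha)_+/(4+s)$. The condition $\kappa<\bar\kappa(s)$ gives $y<\alpha(1-sy)$, and hence also $sy<1$ and $y<\alpha$. Further, $y<\kappa/5$ and $y<(\kappa-\alpha)/2$. These inequalities prove the display. The last statement is direct substitution. □

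**Lemma 3** (Every node visits the required windows). *Under the conditions of Theorem 2 with $\kappa>\alpha$, all grid points within $3w$ of $Q^\star$ are complete with probability tending to one.*

*Proof.* Fix a node $k$ and a window center $y$ with $|y-Q^\star|\le4w$. For $T/2\le m\le T$, define the $\mathcal F_{m-L}$-measurable number

$$t_m=(y-Q^\star-e_{m-L})/\gamma_m-z_k .$$

On $\mathcal E$, (2), (4) and Lemma 2 give $|t_m|\le4c_0+\frac12+2D+o(1)<1/(2r)$.

Choose signs $\sigma_1,\dots,\sigma_L$ so that $(2r)^{-1}\sum_{\ell\le L}2^{-\ell}\sigma_\ell$ is closest to $t_m$. On $\mathcal E$, the distance is at most $2^{-L}/(2r)$. Let $A_m$ be the event that $2r\,g_{k,m-\ell+1}=\sigma_\ell$ for all $\ell\le L$. By (3), $e_m-e_{m-L}=O\{L\gamma_T(\gamma_T+\nu)\}$ on $\mathcal E$. So on $\mathcal E\cap A_m$, (5) and Lemma 2 yield

$$|q_{k,m}-y|\le\gamma_m2^{-L}/r+o(w)\le w/8+o(w)\le w/4 .$$

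Given the past, each response takes either value with probability at least $(1-r)/2=2^{-s}$. Hence

$$\mathbb P(A_m\mid\mathcal F_{m-L})\ge p:=2^{-sL}\asymp\delta_T^s .$$

Split the query times of epoch $j$ into residue classes modulo $L$. In each class, the number of events $A_m$ that occur stochastically dominates a binomial variable with parameters $\lfloor T_j/L\rfloor$ and $p$. By Chernoff's bound, the epoch contains at least $n_j$ such events, except with probability $L\exp(-\lfloor T_j/L\rfloor p/8)$.

Since $J,L=O(\log T)$, Lemma 2 makes this probability smaller than any power of $T$. A union bound over nodes, epochs and windows finishes the proof. □

For the lower bounds, we specify a distribution by its value $F_k(0)$ and its density on $[-1,1]$. Outside this interval the density falls to zero with slope one. The remaining left and right masses are placed in symmetric triangles on $[-4,-2]$ and $[2,4]$. A *tent* of width $h$ is the function $(h/2-|x-h/2|)_+$. It is supported on $[0,h]$ and has mass $h^2/4$.

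**Lemma 4** (Moving a tent). *Let $P_0\in\mathcal P$ have median $0$. Suppose its densities on $[-1,1]$ are constants with average at least $1/20$, plus a tent of width $h\to0$ at each node of a set $A$ with $|A|\ge aK$. Suppose the response probabilities of these nodes on $[-h,h]$ are bounded away from $0$ and $1$. Let $\mathcal N$ count their queries in $(-h,h)$. If $h^4\mathbb E_0\mathcal N$ is below a sufficiently small constant, then*

$$\inf_{\widehat Q}\sup_{\mathcal P}\mathbb P\{|\widehat Q-Q^\star|\ge ah^2/8\}\ge\tfrac13 .$$

*Proof.* Obtain $P_1\in\mathcal P$ by moving the tents to $[-h,0]$. This raises $F(0)$ by at least $ah^2/4$. Since $f\le1$, the median moves by at least that amount.

The distribution functions change only for nodes in $A$, only on $(-h,h)$, and by at most $h^2/4$. By the chain rule, the Kullback–Leibler divergence between the transcript laws is at most $Ch^4\mathbb E_0\mathcal N$. Pinsker's inequality then bounds their total variation distance by $1/3$. Every test between them errs with probability at least $1/3$ under one of the two laws, which proves the claim. □

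### A.2 Proof of Theorem 1

Suppose first that $\kappa\le4\alpha-1$, so that $\Delta_T(s)\asymp(KT)^{-1/2}$. Give every node density $1/4$ on $[-1,1]$, and compare $F_k(0)=\frac12$ with $F_k(0)=\frac12-t$. The medians differ by $4t$. The laws differ only in the masses of the outer triangles, so the divergence per record is $O(t^2)$. Taking $t=c(KT)^{-1/2}$, data processing and the same testing argument prove the claim.

Now let $\kappa>4\alpha-1$, and let $\delta_T$ be as in Lemma 2. For a small constant $c_1$, choose an integer $N$ with

$$\delta:=2^{-N}\in(c_1\delta_T/2,\;c_1\delta_T],\qquad\text{and set } h=\gamma_T\delta/4 .$$

*Step 1: the instance.* Assign the nodes independently to types I, II and III with probabilities $\frac14,\frac12,\frac14$. By Hoeffding's inequality, there is an assignment in which every row of $M$ gives each type a mass within $\nu_M$ of its probability. Fix such an assignment. Averaging over rows shows that the type proportions satisfy the same bounds.

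Let $a_0=0$ if $r<1$, and $a_0=2^{-s}$ if $r=1$. Define $P_0$ as follows.

| Type | Density on $[-1,1]$ | $F_k(0)$ |
|---|---|---|
| I | tent of width $h$ | $a_0$ |
| II | $0$ | the common value that makes $F(0)=\frac12$ |
| III | $1/4$ | $\frac12-\delta/(2r)$ |

The type II value lies in $[\frac12,\frac34+o(1)]$. So $P_0\in\mathcal P$ and $Q^\star=0$.

The vector $\mu$ is constant on types and has mean zero, so $M\mu=O(\nu_M)$. Hence

$$\|z\|_\infty\le\operatorname{osc}(z)\le2(1+D)\operatorname{osc}(M\mu)=O(\nu_M).$$

Only type III has positive density at zero. Therefore $b=\delta/(2r)+O(\nu_M)$.

*Step 2: only one pattern reaches the median.* Let $m_0=\lceil T\delta^s\rceil$. By (4), (5) and Lemma 2, on $\mathcal E$ and uniformly over $m\ge m_0$,

$$q_{k,m}=\frac{\gamma_m}{2r}\Big\{\sum_{\ell=1}^m2^{-\ell}(1-2S_{k,m-\ell+1})-\delta+o(\delta)\Big\}.$$

Here we used $|b|/(m\gamma_m)=o(\delta)$ and $\gamma_{m_0}=o(\delta)$.

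The first $N$ terms of the sum add up to an odd multiple of $\delta$, and the remaining terms contribute at most $\delta$ in modulus. If that odd multiple is not $\delta$ itself, then $|q_{k,m}|\ge\gamma_T\delta\{1-o(1)\}/2>h$. Thus $|q_{k,m}|<h$ forces

$$S_{k,m}=0,\qquad S_{k,m-1}=\dots=S_{k,m-N+1}=1 .$$

On $\mathcal E$, the queries producing these responses are all at most $1$, by (4) and (6).

*Step 3: counting visits.* At a query that is at most $1$, a type I node responds $1$ with conditional probability at most

$$\tfrac12(1-r)+r(a_0+h^2/4)\le2^{-s}+h^2 .$$

The probability of $N-1$ such responses in specified consecutive rounds is at most $(2^{-s}+h^2)^{N-1}\le C\delta^s$, since $Nh^2\to0$. Take $A$ to be the type I nodes, and count all early queries as visits. Then

$$\mathbb E_0\mathcal N\le K\{m_0+CT\delta^s+T\,\mathbb P(\mathcal E^c)\}\le CKT\delta^s .$$

It follows that

$$h^4\mathbb E_0\mathcal N\le CKT\gamma_T^4\delta^{4+s}\le Cc_1^{4+s},$$

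with $C$ independent of $c_1$. On $[-h,h]$, the type I response probabilities lie in $[2^{-s},2^{-s}+h^2]$. So Lemma 4 applies when $c_1$ is small. Finally, $h^2\asymp\Delta_T(s)$ by Lemma 2. □

### A.3 Proof of Theorem 2 and Corollary 1

Write $\Delta_T=\Delta_T(s_\varepsilon)$. In Steps 1–3, assume $\kappa>\alpha$.

*Step 1: bias.* Write $\widehat F_k(x)=\sum_ma_{k,m}(x)(\frac12-g_{k,m})$. Define the weights also for incomplete $x$, by assigning them as rounds are selected and setting a node's weights to zero after its first unfinished epoch. Each $a_{k,m}(x)$ is then $\mathcal F_{m-1}$-measurable.

Since $|y_j^\pm\mp1|\le\frac14$, we have $|R_j|\le4^{-j-1}$. For complete $x$, the construction gives

$$\sum_ma_{k,m}=1,\qquad\sum_m|a_{k,m}|\le\tfrac43,\qquad\sum_ma_{k,m}(q_{k,m-1}-x)=wR_J,\qquad|R_J|\le w .$$

All selected queries are within $5w/4$ of $x$. Taylor's formula for each $F_k$ therefore yields

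$$|\widehat F(x)-F(x)|\le3w^2+|\Xi(x)|,\qquad\Xi(x)=K^{-1}\sum_{k,m}a_{k,m}(x)\zeta_{k,m}. \tag{9}$$

*Step 2: noise.* On every sample path,

$$\sum_ma_{k,m}^2\le C\sum_{j=0}^J\frac{16^{-j}}{n_j}\le\frac{C}{T\delta_T^s}.$$

The weights are predictable, so Hoeffding's lemma gives, for every real $t$,

$$\mathbb E\exp\Big\{t\,\Xi(x)-Ct^2K^{-2}\sum_{k,m}a_{k,m}^2\Big\}\le1 .$$

Together with Lemma 2, this implies

$$\mathbb P\{|\Xi(x)|>u\Delta_T\}\le2e^{-cu^2}\quad\text{for all }u>0. \tag{10}$$

*Step 3: inversion.* We have $w^2\le\Delta_T$. Also $\Delta_T\log T=o(w)$, because either $\Delta_T\asymp w^2$, or $w\asymp\gamma_T$ and $\Delta_T=(KT)^{-1/2}$. The grid has polynomially many points. By (9) and (10), with probability tending to one, $\widehat F-F=o(w)$ uniformly over complete points.

On this event, $\widehat F(x)-\frac12$ has the sign of $x-Q^\star$ at every complete point with $|x-Q^\star|\ge w$. On the event of Lemma 3, the last step of Algorithm 1 therefore finds a pair, and both its points lie within $2w$ of $Q^\star$.

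Linear interpolation of $F$ over one cell has error at most $w^2/8$. Hence

$$|\widehat Q-Q^\star|\le C|F(\widehat Q)-\tfrac12|\le C\Big(w^2+\max_{x\in w\mathbb Z,\ |x-Q^\star|\le2w}|\Xi(x)|\Big).$$

The maximum is over at most five deterministic points. So (10) proves the theorem for $\kappa>\alpha$.

*Step 4: small networks.* For $\kappa\le\alpha$, Richardson extrapolation suffices. Let $B_1,\bar\gamma_1$ be the averages of $\bar q_{m-1},\gamma_m$ over $T/4<m\le T/2$. Define $B_2,\bar\gamma_2$ in the same way over $T/2<m\le T$.

By (4) and summation by parts, the average of $(e_m-e_{m-1})/\gamma_m$ over either range is $O\{1/T+\nu/(T\sqrt{\gamma_T})\}$ on $\mathcal E$. This quantity and $\gamma_T^2+\gamma_T\nu$ are both $o\{(KT)^{-1/2}\}$. The average of $\xi_m$ has variance $O\{(KT)^{-1}\}$. Hence (3) gives

$$B_i=Q^\star-b\bar\gamma_i+O_p\{(KT)^{-1/2}\},\qquad i=1,2 .$$

Since $\bar\gamma_1/\bar\gamma_2\to2^\alpha$, the estimator $(\bar\gamma_1B_2-\bar\gamma_2B_1)/(\bar\gamma_1-\bar\gamma_2)$ has the required rate. □

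*Proof of Corollary 1.* Both theorems apply because $\kappa\le4\alpha<\bar\kappa(s)$ for every $s$. If $\kappa\le4\alpha-1$, then $\Delta_T(s)\asymp(KT)^{-1/2}$. Otherwise $\Delta_T(s)\asymp T^{-2\alpha-2(\kappa+1-4\alpha)/(4+s)}$. This exceeds $(KT)^{-1/2}$ by a power of $T$, and its exponent is strictly increasing in $s$. For a larger budget, Theorem 1 applies with some $s>s_\varepsilon$. For $r=1$, it applies with arbitrarily large $s$. □

### A.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Divide (3) by $\gamma_m$ and sum over $m\le T$. By (4) and summation by parts, the left side is $O(\log T+\nu/\sqrt{\gamma_T})=o(T\gamma_T)$ on $\mathcal E$. The remainders also sum to $o(T\gamma_T)$, and $\sum_m\xi_m=O_p(\sqrt{T/K})=o_p(T\gamma_T)$. Thus

$$\widehat Q_T^{\rm st}-Q^\star=-\frac{b\gamma_T}{1-\alpha}+o_p(\gamma_T).$$

The coefficient $b$ is bounded, which proves the first claim. For the second, take the three-type instance of Section A.2 with $a_0=0$, no tents, and $F_k(0)=3/8$ for type III. Then $b\to1/8$. □

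*Proof of Proposition 2.* Give every node density $1/16$ on $[-1,1]$, and set $F_k(0)=\frac12-\mu_k$ with $\mu_k=\frac13\cos(2\pi k/K)$. Add a tent of width $h=c_1\gamma_T$, where $c_1\le1/30$, at each node of $A=\{k:\mu_k\ge0.3\}$. This set contains a fixed fraction of the nodes. Since $H$ is constant, $b=0$.

The vector $\mu$ is an eigenvector of $M$, with eigenvalue $\lambda\to\sin(0.6\pi)/(0.6\pi)>\frac12$. So $z_k=2\lambda\mu_k/(1-\lambda)\ge\frac35$ on $A$, whereas $1/(2r)\le\frac59$.

By (4) and (5), on $\mathcal E$ every $k\in A$ satisfies $q_{k,m}\ge\gamma_T/30$ for all $m$ beyond a fixed index. Therefore $\mathbb E_0\mathcal N\le CK$. Since $\kappa\le4\alpha$, we get $h^4\mathbb E_0\mathcal N\le Cc_1^4$, and Lemma 4 applies when $c_1$ is small. □
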